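# On the Limits of Voltage Unbalance Attenuation by an Inverter With Arbitrary Current Waveforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Pal and Jabr found the negative-sequence sinusoidal current that minimizes the negative-sequence voltage of an inverter on a resistive-inductive grid, under current and average power limits. We determine how far this optimum can be improved when every periodic waveform is allowed and harmonics are unrestricted. The unbalance factor of the grid is any $k\in(0,1]$. Under the same limits, the first two stages of their solution remain optimal and the third never does. We derive the unique waveform that replaces it. We then consider an inverter that cannot absorb average power, and compute exactly which fraction of their unlimited-storage attenuation it can guarantee on all grids. At the worst $k$, the fraction is $0$ for their currents, $1/2$ for dual-sequence sinusoids, and $2/\pi$ for arbitrary waveforms. If only the peak phase currents are limited, the whole attenuation is guaranteed if and only if $k\le4/\pi-1$. Finally, we limit the dc-link energy swing. If $k<1$ and the dc source can supply the line loss, the fraction $2/\pi$ can be approached with no power ripple at all, and this is optimal in the stiff-grid limit. For mild unbalance on stiff grids, we find the asymptotically exact trade-off between energy swing and attenuation.

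## I. Introduction

Voltage unbalance (VU) overheats machines and disturbs converters, and inverter-based resources are increasingly asked to reduce it. An inverter does so by drawing negative-sequence current. On a grid with resistance, the most effective current also draws active power, which a photovoltaic source cannot accept. The attenuation therefore appears to depend on how much storage is installed.

The best negative-sequence current under a current limit was derived in [2]–[4]. Guo, Pal and Jabr [1] added the power and feasibility constraints and solved the resulting optimal VU attenuation (OVUA) problem globally. Their solution has three stages: full mitigation (O1), current-limited attenuation (O2), and attenuation limited also by power absorption (O3). They set the positive-sequence current to zero and leave the coordination of the two sequences open. More recent work establishes convexity of the output region of a balanced converter [5] and identifies dc-link ripple as a binding constraint on unbalance compensation [6], [7]. These studies optimize over fundamental-frequency phasors. They do not bound what other controllers can do with the same hardware.

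Non-sinusoidal currents are known to be useful. Instantaneous reactive current needs no energy storage [8], distorted currents can hold the power constant during faults [9], and third-harmonic injection extends the range of cascaded compensators [10]. We are not aware of matching lower bounds for VU attenuation.

Two questions follow. First, what is the lowest negative-sequence voltage that *any* waveform can reach under the constraints of [1]? Second, how much of that performance really requires storage, either to absorb average power or to buffer ripple? The contributions are as follows.

1. We solve the problem of [1] over all periodic waveforms. O1 and O2 cannot be improved. O3 can always be improved, and the unique optimum is a smooth phase-modulated current (Theorem 1).
2. For an inverter that cannot absorb average power, we find the exact worst-case attenuation for four classes of currents and every unbalance factor $k\le1$ (Theorem 2).
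3. We prove lower bounds in terms of the dc-link energy swing. We match them by constructions, for zero swing in the stiff-grid limit when the source supplies the line loss (Theorem 3), and for positive swing under mild unbalance on stiff grids (Theorem 4).

The comparison with earlier methods covers all dual-sequence sinusoidal controls under the exact per-phase limit. Without storage, the best of them guarantees the fraction $1/(1+k)$ of the attenuation of O2. The waveforms found here guarantee at least $1/(1+k^2)$ and at least $2/\pi$, with no higher peak current. With half the dc-link swing that O2 needs, and under mild unbalance on a stiff grid, sinusoids retain about 50% of the attenuation, whereas the optimum retains about 90%.

One tool is known. The possible pairs of two Fourier coefficients of a bounded function (Lemma 1) were described by Kovalev and Yang [11]; see also [12]. The extremal waveform is the output of a hard limiter driven by two tones [13]. We include a short proof.

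Section II states the problem and Section III presents the results. Section IV discusses implementation, Section V evaluates the formulas on the test system of [1], and Section VI concludes. The proofs are in the Appendices.

## II. Problem Statement

### A. System Model

A three-wire inverter is connected to a Thévenin grid through $R+jX=Ze^{j\phi}$. The grid has negative-sequence amplitude $V_g>0$ and positive-sequence amplitude $U$. Its unbalance factor is $k:=V_g/U$.

As in [1], we reverse the phase order and use a dq-frame in which the negative sequence is constant. We align it with the negative-sequence grid voltage. With $\tau=\omega t$ and a suitable time origin, the grid voltage and the voltage at the point of common coupling (PCC) are

$$v_g=V_g+Ue^{-2j\tau},\qquad v=v_g+(R+jX)\,i+X\,i'. \tag{1}$$

Here $i(\tau)=I_d(\tau)+jI_q(\tau)$ is the output current, and a prime on a waveform denotes $d/d\tau$. The phase currents are

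$$i_n=\operatorname{Re}\big(i\,e^{j(\tau+\gamma_n)}\big),\qquad \gamma_n=\gamma+2\pi n/3,\quad n=0,1,2, \tag{2}$$

where $\gamma$ is fixed by the angle between the two sequence voltages.

A *current* is a Lipschitz function $i$ that is periodic over a whole number of cycles. We write $\langle\cdot\rangle$ for the time average, $^*$ for complex conjugation, and $x^+=\max(x,0)$.

### B. Physics of Voltage Unbalance Attenuation

The fundamental negative- and positive-sequence components of $i$ are

$$I:=\langle i\rangle,\qquad J:=\langle i\,e^{2j\tau}\rangle.$$

By (1), the negative-sequence PCC voltage, the instantaneous power and the average power are

$$V=|\langle v\rangle|=|V_g+Ze^{j\phi}I|, \tag{3}$$

$$p=\tfrac32\Big[\operatorname{Re}(v_g^*i)+R|i|^2+\tfrac X2(|i|^2)'\Big], \tag{4}$$

$$P=\tfrac32\Big[V_g\operatorname{Re}I+U\operatorname{Re}J+R\langle|i|^2\rangle\Big]. \tag{5}$$

Thus $J$ affects $P$ but not $V$. Power drawn in the negative sequence can be returned in the positive sequence, at a cost in current capacity.

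The *energy swing* $W$ is the maximum minus the minimum of $\omega^{-1}\int_0^\tau(p-P)$. It is the energy that must be buffered behind the PCC when the dc source runs at constant power.

### C. Optimal Voltage Unbalance Attenuation Model

Given a current limit $\overline I>0$, we consider four classes of currents.

- $\mathcal N$: negative-sequence sinusoids, $i\equiv I$ with $|I|\le\overline I$.
- $\mathcal S$: dual-sequence sinusoids, $i=I+Je^{-2j\tau}$ with $|i_n(\tau)|\le\overline I$ for all $n,\tau$.
- $\mathcal D$: all currents with $|i(\tau)|\le\overline I$ for all $\tau$. This is the disc limit of [1], imposed at every instant.
- $\mathcal H$: all currents with $|i_n(\tau)|\le\overline I$ for all $n,\tau$. This limit is a hexagon in the stationary frame.

Each class is convex. We have $\mathcal N\subset\mathcal S\subset\mathcal H$ and $\mathcal N\subset\mathcal D\subset\mathcal H$, and $|i|\le2\overline I/\sqrt3$ in $\mathcal H$. For a class $\mathcal C$ and limits $\underline P\le0\le\overline P$, define

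$$\mathbf{P0}(\mathcal C):\qquad V^\star_{\mathcal C}:=\inf\{V:\ i\in\mathcal C,\ \underline P\le P\le\overline P\}.$$

The program solved in [1] is $\mathbf{P0}(\mathcal N)$. Its solution depends on two conditions:

$$\mathbf{C1}:\ Z\overline I\ge V_g,\qquad\qquad \mathbf{C2}:\ \underline P\le\tfrac32\overline I\,(R\overline I-V_g\cos\phi).$$

By [1, Theorems 1–3], if C1 holds (O1), or C1 fails and C2 holds (O2), then

$$V^\star_{\mathcal N}=(V_g-Z\overline I)^+. \tag{6}$$

If neither holds (O3), the optimum has $|I|=\overline I$ and $P=\underline P$. We call (6) the *unlimited-storage benchmark*.

We assume the following throughout.

- $R>0$, $X>0$ and $0<k\le1$. The grid resistance and inductance are known and do not depend on frequency.
- The inverter is lossless and tracks its current reference. Bandwidth and modulation limits are not modeled; adding them preserves every lower bound below.
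- As in [1], the objective is $V$ alone. Harmonic distortion is not constrained.

## III. Optimality Analysis

### A. Exact Optimum Over All Waveforms

For $0\le m\le1$, with averages taken over $\theta\in[0,2\pi]$, define

$$\alpha(m):=\Big\langle\frac{1+m\cos\theta}{|1+me^{j\theta}|}\Big\rangle,\qquad \beta(m):=\Big\langle\frac{m+\cos\theta}{|1+me^{j\theta}|}\Big\rangle.$$

For $m<1$ and real $\psi$, define the constant-magnitude current

$$i_{m,\psi}(\tau):=\overline I\,\frac{e^{j\psi}+me^{-2j\tau}}{|e^{j\psi}+me^{-2j\tau}|}. \tag{7}$$

*Lemma 1 (cf. [11]–[13]):* On $[0,1]$, $\alpha$ decreases strictly and continuously from $1$ to $2/\pi$, and $\beta$ increases strictly and continuously from $0$ to $2/\pi$. Also $\alpha'(0)=0$ and $\beta'(0)=1/2$. For $m<1$:

1. $i_{m,\psi}$ has $I=\overline I\alpha(m)e^{j\psi}$ and $J=\overline I\beta(m)$, and it is the only such current in $\mathcal D$.
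2. Every $i\in\mathcal D$ with $|I|=\overline I\alpha(m)$ has $|J|\le\overline I\beta(m)$.

Next, put

$$\Gamma(m):=\frac{R\overline I-2\underline P/(3\overline I)+U\beta(m)}{V_g\,\alpha(m)}.$$

This function is positive and strictly increasing, and $\Gamma(1)>1$. C2 fails exactly when $\Gamma(0)<\cos\phi$. In that case, there is a unique $m_0\in(0,1)$ with $\Gamma(m_0)=\cos\phi$. For $m\in[0,m_0]$, define

$$\psi(m):=\arccos(-\Gamma(m)),\qquad F(m):=\big|V_g+Z\overline I\alpha(m)e^{j(\phi+\psi(m))}\big|. \tag{8}$$

*Theorem 1:* If C1 or C2 holds, then $V^\star_{\mathcal D}=V^\star_{\mathcal N}$. If neither holds, then $F$ has a unique minimizer $m^\star$ on $[0,m_0]$, the unique optimum of $\mathbf{P0}(\mathcal D)$ is $i_{m^\star,\psi(m^\star)}$, and

$$V^\star_{\mathcal D}=F(m^\star)<F(0)=V^\star_{\mathcal N}.$$

Under the disc limit, the restriction to negative-sequence sinusoids is therefore harmless in O1 and O2 and costly throughout O3.

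The improvement survives if the mean square of the harmonic PCC voltage is added to $V^2$. That term is $O(m^2)$ along the family (8), whereas the proof shows that $F^2$ decreases linearly at $m=0$.

### B. Attenuation Without Storage

Let $\underline P=0$. Define the *guaranteed fraction* $c_{\mathcal C}(k)$ as the largest $c$ such that

$$V^\star_{\mathcal C}\le(V_g-cZ\overline I)^+$$

for all $V_g,R,X,\overline I>0$, all $\overline P\ge0$ and all $\gamma$, with $U=V_g/k$. The value $c=1$ corresponds to the benchmark (6).

*Theorem 2:* Let $0<k\le1$, and let $m_k\in(0,1]$ be the unique solution of $\beta(m)=k\alpha(m)$. Then

$$c_{\mathcal N}(k)=0,\qquad c_{\mathcal S}(k)=\frac1{1+k},\qquad c_{\mathcal D}(k)=\alpha(m_k),$$

$$c_{\mathcal H}(k)=\begin{cases}\dfrac{2\sqrt3}{\pi}\cdot\dfrac{1-k}{1-k+k^2},& k\le2-\sqrt3,\\[3mm] \dfrac{4}{\pi(1+k)},& k\ge2-\sqrt3.\end{cases}$$

Currents with $P=0$ suffice for these guarantees. Removing the upper power limit does not improve them.

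*Corollary 1:* For $0<k\le1$:

1. $c_{\mathcal H}(k)\ge c_{\mathcal D}(k)\ge\max\{2/\pi,\ 1/(1+k^2)\}>c_{\mathcal S}(k)$.
2. $c_{\mathcal H}(1)=c_{\mathcal D}(1)=2/\pi$.
3. $c_{\mathcal H}(k)\ge1$ if and only if $k\le4/\pi-1\approx0.273$.

Under the disc limit, absorbing average power can thus raise the attenuation $V_g-V$ by a factor of at most $\min\{\pi/2,\,1+k^2\}$. In the model of [1], the corresponding factor is unbounded.

Part 3 applies when the peak phase current is the binding rating, as in a short fault. The rms current in $\mathcal H$ may exceed that of O2. The limit $2\sqrt3/\pi$ of $c_{\mathcal H}$ as $k\to0$ is the classical fundamental of a $120^\circ$ block current.

### C. Attenuation With a Limited DC Link

So far, the power ripple has been unrestricted, as in [1]. A current in $\mathcal N$ has $W=3U|I|/(2\omega)$, so even O1 needs an energy buffer. We now add the constraint

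$$W\le w\,\frac{3U\overline I}{2\omega} \tag{9}$$

to $\mathbf{P0}(\mathcal D)$ and call the resulting infimum $V^\star(w)$. The value $w=1$ is the swing of O2, and $w=0$ means constant instantaneous power.

*Theorem 3:* Let $k<1$. For every $w\ge0$,

$$V^\star(w)\ge V_g-Z\overline I\left[\frac2\pi+\frac{1}{1-k^2}\Big(\frac{2w}{\pi}+\frac{Z\overline I}{2U}\Big)\right]. \tag{10}$$

If $\overline P\ge\frac32R\overline I^2$, then

$$V^\star(0)\le\Big(V_g-\frac2\pi Z\overline I\Big)^+. \tag{11}$$

For such a source, the best ripple-free fraction tends to $2/\pi$ as $Z\overline I/U\to0$. This limit is the same for every $k<1$ and every $R/X$ ratio. By (10), ripple-free full mitigation requires $Z\overline I\ge(\pi/2-O(k))V_g$. Under mild unbalance, that is about 57% more current than C1 asks for.

To describe intermediate buffers, define

$$G(w):=\frac2\pi\min_{0\le\lambda\le1}\left[\lambda(1+w)+\int_0^{\arccos\lambda}\sqrt{1+\lambda^2-2\lambda\cos\theta}\;d\theta\right].$$

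This function is concave and nondecreasing, with $G(0)=2/\pi$ and $G(w)=1$ for $w\ge1$.

*Theorem 4:* Suppose $\delta:=(V_g+Z\overline I)/U<1$. For every $w\ge0$,

$$V^\star(w)\ge V_g-\big(G(w)+\delta\big)Z\overline I. \tag{12}$$

For every $w>2\delta$, there is a current in $\mathcal D$ that satisfies (9), has $P=0$, and gives

$$V\le\Big(V_g-\big(G(w)-3\delta\big)Z\overline I\Big)^+. \tag{13}$$

For fixed $w>0$ and small $\delta$, the full-mitigation condition C1 therefore becomes $G(w)Z\overline I\ge V_g$, up to a relative error $O(\delta)$.

For comparison, let $i\in\mathcal S$. Averaging the squared phase amplitudes gives $|I|^2+|J|^2\le\overline I^2$. By (1),

$$\tfrac23\omega W=|UI+V_gJ^*+2Ze^{j\phi}IJ^*|\ge U|I|-V_g\overline I-Z\overline I^2.$$

Hence (9) forces $|I|\le(w+\delta)\overline I$. Sinusoids attain at most the fraction $w+\delta$.

### D. Geometric Illustration of Optimum

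A dual-sequence sinusoid traces an ellipse in the stationary frame. It meets the current limit only at isolated instants, so a small $|J|$ costs a first-order loss in $|I|$. The current (7) stays on the limit circle and varies its angular speed instead. It has $|J|\approx m\overline I/2$ and $|I|\approx(1-m^2/4)\overline I$, so the loss is of second order.

On a stiff grid, zero instantaneous power confines the current to the line perpendicular to $v_g$. For $k<1$, the direction of this line is uniformly distributed over a cycle, although it does not rotate uniformly (Lemma 4). This is why the constant in Theorem 3 does not depend on $k$.

## IV. Implementation

The current (7) is a dual-sequence reference normalized to magnitude $\overline I$ at every instant. Besides the data used in [1], it needs only $U$ and the positive-sequence angle. The stage is still selected by C1 and C2. When both fail, $m^\star$ is obtained by minimizing the scalar function (8).

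A simpler choice in that stage is to keep the O2 angle $\psi=\pi-\phi$ and let the dc-voltage loop adjust $m$. The power is then

$$P=\tfrac32\overline I\big(U\beta(m)-V_g\alpha(m)\cos\phi+R\overline I\big),$$

which increases strictly with $m$ and equals $\underline P$ only at $m_0$. Since $\Gamma(m_0)<1$, we have $\beta(m_0)<k\alpha(m_0)$, and so $m_0<m_k$. The voltage at this operating point is $V_g-\alpha(m_0)Z\overline I$, which already meets the guarantee $c_{\mathcal D}(k)$. We do not analyze the loop dynamics.

The waveforms of Theorems 1 and 4 are Lipschitz. The guarantees of Theorem 2 and the bound (11) concern infima, and approaching them can require increasingly fast current transitions.

## V. Validation

The following numbers are evaluations of the formulas, not dynamic simulations. Cases B and C of [1] have $U=0.5$, $V_g=0.3$, $Z=0.1$, $R/X=2$ and $\overline I=1.5$ in per unit. In these units the factor $3/2$ is dropped from the power.

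**Table I. Negative-sequence PCC voltage (pu) for a lossless inverter**

| $\underline P$ | Optimum of [1] | Theorem 1 | $m^\star$ |
|---|---|---|---|
| $0$ | 0.201 | 0.158 | 0.44 |
| $-0.1$ (Case C) | 0.169 | 0.152 | 0.24 |
| $-0.3$ (Case B) | 0.150 | 0.150 | O2 applies |

For example, $m=0.44$ gives $\alpha=0.9497$, $\beta=0.2258$ and $\psi=150.1^\circ$ in the first row. With no storage, this waveform outperforms O3 with 0.1 pu of storage. The cost is distortion: the harmonic share $\sqrt{1-\alpha^2-\beta^2}$ of the rms current is 22% in the first row and 12% in the second.

**Table II. Guaranteed fractions without storage**

| $k$ | $c_{\mathcal N}$ | $c_{\mathcal S}$ | $c_{\mathcal D}$ | $c_{\mathcal H}$ |
|---|---|---|---|---|
| 0.10 | 0 | 0.909 | 0.990 | 1.091 |
| 0.25 | 0 | 0.800 | 0.945 | 1.018 |
| 0.60 | 0 | 0.625 | 0.789 | 0.796 |
| 1.00 | 0 | 0.500 | 0.637 | 0.637 |

For the dc link, numerical integration gives $G(0.5)\approx0.90$.

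## VI. Conclusion

For one inverter on an RL grid with $k\le1$ and unrestricted harmonics, we have established the following.

1. Under the limits of [1], O1 and O2 are optimal among all periodic waveforms. O3 is not, and Theorem 1 gives the exact improvement.
2. Without average power absorption, the fraction $2/\pi$ of the benchmark attenuation can always be approached, and no larger constant holds for all grids. Under a peak phase limit, the whole benchmark is guaranteed exactly when $k\le4/\pi-1$.
3. Under the disc limit, a small dc link imposes a loss that no waveform removes. For mild unbalance on a stiff grid, the attainable fraction at any fixed swing $w>0$ tends to $G(w)$.

The exact optimum under a harmonic limit remains open, as does the exact optimum with a finite buffer on a weak grid.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Continuity follows from dominated convergence. At $m=1$, both integrands equal $|\cos(\theta/2)|$, whose mean is $2/\pi$. For $m<1$, differentiation under the average gives

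$$\beta'(m)=\Big\langle\frac{\sin^2\theta}{|1+me^{j\theta}|^3}\Big\rangle>0,\qquad \alpha'(m)=-m\beta'(m).$$

This proves the statements about $\alpha$ and $\beta$. The components of (7) follow by substituting $\theta=-2\tau-\psi$, since the odd terms average to zero.

For $A,B\ge0$, let $M_{\mathcal D}(A,B):=\langle|A+Be^{j\theta}|\rangle$. Then $M_{\mathcal D}(1,m)=\alpha(m)+m\beta(m)$. For complex $A,B$ and $i\in\mathcal D$,

$$\operatorname{Re}(A^*I+B^*J)=\big\langle\operatorname{Re}\big((A+Be^{-2j\tau})^*\,i\big)\big\rangle\le\overline I\,M_{\mathcal D}(|A|,|B|). \tag{14}$$

For $A=e^{j\psi}$ and $B=m<1$, equality holds exactly when $i=i_{m,\psi}$. This proves part 1.

Choosing the phases of $A$ and $B$ in (14) gives $|I|+m|J|\le\overline I(\alpha(m)+m\beta(m))$. This proves part 2 for $m>0$. For $m=0$, the condition $|I|=\overline I$ forces $i$ to be constant, so $J=0$. ∎

*Proof of Theorem 1:* Every $i\in\mathcal D$ has $|I|\le\overline I$, and hence $V\ge(V_g-Z\overline I)^+$. Together with (6), this proves the first statement.

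Now suppose that C1 and C2 both fail. By (5), the following convex program is a relaxation of $\mathbf{P0}(\mathcal D)$:

$$\mathbf{P1}:\quad \min V\quad\text{s.t.}\quad i\in\mathcal D,\quad V_g\operatorname{Re}I+U\operatorname{Re}J+R\overline I^2\ge\tfrac23\underline P.$$

**Lower Bound.** Let $i$ be feasible for P1. If $|I|<\overline I\alpha(m_0)$, then

$$V>V_g-Z\overline I\alpha(m_0)=F(m_0).$$

Otherwise, $|I|=\overline I\alpha(m)$ for some $m\in[0,m_0]$, and Lemma 1 gives $\operatorname{Re}J\le\overline I\beta(m)$. The power constraint then gives $\cos(\arg I)\ge-\Gamma(m)$, that is, $|\arg I|\le\psi(m)$. It follows that

$$|\phi+\arg I|\le\phi+\psi(m)\le\pi.$$

By (3), $V\ge F(m)$.

**Exactness.** The current $i_{m,\psi(m)}$ has constant magnitude $\overline I$. By Lemma 1 and (5), it has $P=\underline P$ and $V=F(m)$. So P1 and $\mathbf{P0}(\mathcal D)$ both attain the value $\min F$.

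**Uniqueness.** The feasible set of P1 is convex, and $V^2$ is strictly convex in $I$. All optima therefore share the same $I$. Since $\alpha$ is injective, the minimizer $m^\star$ is unique, and $I=\overline I\alpha(m^\star)e^{j\psi(m^\star)}$. The power constraint now gives $\operatorname{Re}J\ge\overline I\beta(m^\star)$. Lemma 1 forces $J=\overline I\beta(m^\star)$ and then $i=i_{m^\star,\psi(m^\star)}$.

**Strict Improvement.** The constant currents with $|I|=\overline I$ and $P=\underline P$ are $\overline Ie^{\pm j\psi(0)}$. The plus sign gives the lower voltage, so $V^\star_{\mathcal N}=F(0)$. By Lemma 1, $\psi'(0)=U/(2V_g\sin\psi(0))>0$. Since $0<\phi+\psi(0)<\pi$ and $\alpha'(0)=0$,

$$(F^2)'(0)=-2V_gZ\overline I\sin(\phi+\psi(0))\,\psi'(0)<0.$$

Thus $F(m^\star)<F(0)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

For $A,B\ge0$, keep $M_{\mathcal D}$ as above and define

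$$M_{\mathcal S}(A,B):=\max(A,B),\qquad M_{\mathcal H}(A,B):=\frac{2}{\sqrt3\,\pi}\Big(|A-B|+2\sqrt{A^2+AB+B^2}\Big).$$

The set $K_{\mathcal C}:=\{(I,J)/\overline I:\ i\in\mathcal C\}\subset\mathbb C^2$ is convex. Its support function is

$$H_{\mathcal C}(A,B):=\sup_{i\in\mathcal C}\operatorname{Re}(A^*I+B^*J)/\overline I.$$

*Lemma 2:* For $\mathcal C\in\{\mathcal S,\mathcal D,\mathcal H\}$, every $\gamma$ and all complex $A,B$,

$$H_{\mathcal C}(A,B)\ge M_{\mathcal C}(|A|,|B|).$$

If $\gamma=\pi/2$ and $A,B\ge0$, then $H_{\mathcal C}(-A,B)=M_{\mathcal C}(A,B)$ for $\mathcal D$ and $\mathcal H$. The same holds for $\mathcal S$ when $A=B$.

*Proof:* The class $\mathcal S$ contains every single-sequence current of amplitude $\overline I$, which gives the inequality. For $\gamma=\pi/2$, the amplitude of $i_0$ is $|I-J^*|$. Hence $-\operatorname{Re}I+\operatorname{Re}J\le\overline I$, which gives the equality.

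For $\mathcal D$ and $\mathcal H$, the supremum is obtained by maximizing the integrand in (14) pointwise. Indeed, in the stationary frame the current set is fixed, compact and convex. Moving averages of a measurable maximizer stay in that set, are Lipschitz, and converge in $L^1$. This gives $H_{\mathcal D}(A,B)=M_{\mathcal D}(|A|,|B|)$.

The hexagon $\{\xi:|\operatorname{Re}(\xi e^{2\pi jn/3})|\le1,\ n=0,1,2\}$ is the Minkowski sum of the three segments with endpoints $\pm je^{-2\pi jn/3}/\sqrt3$. Its support function at $y$ is therefore $\frac1{\sqrt3}\sum_n|\operatorname{Im}(ye^{2\pi jn/3})|$. Take $y=(A+Be^{-2j\tau})e^{j(\tau+\gamma)}$. The $n$th imaginary part is a sinusoid with amplitude $d_n=|A-B^*e^{-2j\gamma_n}|$, so

$$H_{\mathcal H}(A,B)=\frac{2}{\sqrt3\,\pi}\,\sigma,\qquad \sigma:=d_0+d_1+d_2.$$

Up to ordering, $d_n=\big||A|-|B|e^{j(\vartheta+2\pi n/3)}\big|$ for some angle $\vartheta$. The value $\vartheta=0$ gives $M_{\mathcal H}$, and it occurs in the stated equality case. It remains to show that $\vartheta=0$ minimizes $\sigma$. Extremal problems of this type are treated in [14]; a direct argument follows.

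Assume $(A,B)\ne(0,0)$. The sums $\sum d_n^2$ and $\sum d_n^4$ do not depend on $\vartheta$. Hence neither do $s_1:=\sum d_n^2$ and $s_2:=\sum_{n<l}d_n^2d_l^2$. The product

$$d:=d_0d_1d_2=\big||A|^3-|B|^3e^{3j\vartheta}\big|$$

is smallest at $\vartheta=0$. Expanding squares gives $\sigma^2=s_1+2\sqrt{s_2+2d\sigma}$, or

$$1=\frac{s_1}{\sigma^2}+2\sqrt{\frac{s_2}{\sigma^4}+\frac{2d}{\sigma^3}}.$$

The right side decreases strictly in $\sigma$ and increases in $d$. So $\sigma$ is smallest when $d$ is. ∎

*Lemma 3:* For $\mathcal C\in\{\mathcal S,\mathcal D,\mathcal H\}$, the value stated in Theorem 2 equals

$$c:=\min\{M_{\mathcal C}(A,B):\ A,B\ge0,\ A+kB=1\}.$$

For $\mathcal S$, the minimum is attained at $A=B$.

*Proof:* The case $\mathcal S$ is immediate.

For $\mathcal D$, applying (14) to $i_{m,0}$ gives $M_{\mathcal D}(A,B)\ge A\alpha(m)+B\beta(m)$, with equality when $B=mA$. This extends to $m=1$ by continuity. Taking $m=m_k$ gives $c=\alpha(m_k)$.

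For $\mathcal H$, note that $4(A^2+AB+B^2)=3(A+B)^2+(A-B)^2$. For $\chi\in[0,\pi/6]$ and $\mu\in[0,1]$, the Cauchy–Schwarz inequality gives

$$|A-B|+2\sqrt{A^2+AB+B^2}\ \ge\ \sqrt3(A+B)\cos\chi+(\mu+\sin\chi)(A-B).$$

Put $T:=\sqrt3(1-k)/(1+k)\in[0,\sqrt3)$.

- If $k\ge2-\sqrt3$, then $T\le1$. Take $\chi=0$ and $\mu=T$.
- Otherwise, take $\mu=1$ and $(1+\sin\chi)/\cos\chi=T$. Then $\cos\chi=2T/(1+T^2)$.

In both cases, the right side equals $2\sqrt3\cos\chi\,(A+kB)/(1+k)$. Equality holds when $A-B=\sqrt3(A+B)\tan\chi$, which is compatible with $A\ge B\ge0$. Thus $c=4\cos\chi/(\pi(1+k))$, which is the stated formula. ∎

Let $c$ be as in Lemma 3, and let $c=0$ for $\mathcal N$. Theorem 2 follows from the next two claims.

*Claim 1:* On every grid, the infimum of $V$ over currents in $\mathcal C$ with $P=0$ is at most $(V_g-cZ\overline I)^+$.

*Proof:* For $\mathcal N$, take $i=0$. For the other classes, Lemmas 2 and 3 give $H_{\mathcal C}(A,B)\ge c(|A|+k|B|)$. So the closure of $K_{\mathcal C}$ contains $\{(a,b):|a|\le c,\ |b|\le kc\}$. A convex set in finite dimension contains the interior of its closure. Hence $K_{\mathcal C}$ contains every pair with $|a|<c$ and $|b|<kc$.

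Fix $c'\in(0,c)$, and put $a:=\min\{c',V_g/(Z\overline I)\}$ and $I:=-a\overline Ie^{-j\phi}$. Every current with this component has $V=(V_g-c'Z\overline I)^+$. We find two such currents whose powers have opposite signs.

A current with $J=ka\overline I$ has $\frac23P\ge V_ga\overline I(1-\cos\phi)\ge0$.

If $a\le1$, the constant current $I$ belongs to $\mathcal C$ and has

$$\tfrac23P=a\overline I\cos\phi\,(aZ\overline I-V_g)\le0.$$

If $a>1$, then $Z\overline I<V_g$. Since $|i|^2\le\frac43\overline I^2$, a current with $J=-ka\overline I$ has

$$\tfrac23P\le V_g\overline I\big(-1-\cos\phi+\tfrac43\cos\phi\big)<0.$$

The segment between the two currents lies in $\mathcal C$ and has the same $I$ throughout. By continuity, it contains a current with $P=0$. Now let $c'\to c$. ∎

*Claim 2:* No constant larger than $c$ is valid, even without an upper power limit.

*Proof:* Take $\gamma=\pi/2$ and put $s:=Z\overline I/V_g$. Let $i\in\mathcal C$ have $P\ge0$, and write $a:=-\operatorname{Re}I/\overline I$ and $b:=\operatorname{Re}J/\overline I$. By (5),

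$$b\ge k\big(a-\tfrac43s\big).$$

For $\mathcal N$, we have $b=0$, so $a\le\frac43s$. For the other classes, let $(A,B)$ be the minimizer in Lemma 3. Lemma 2 and $kB\le1$ give

$$c\ge Aa+Bb\ge a-\tfrac43kBs\ge a-\tfrac43s.$$

In every case, therefore,

$$V\ge V_g+R\operatorname{Re}I-X\operatorname{Im}I\ge V_g-Z\overline I\Big(c+\tfrac43s+\tfrac2{\sqrt3}\sin\phi\Big).$$

Given $c''>c$, choose $s,\phi>0$ so small that the bracket is below $c''$ and $c''s<1$. On this grid, $V^\star_{\mathcal C}>(V_g-c''Z\overline I)^+$. ∎

*Proof of Corollary 1:* We have $c_{\mathcal H}\ge c_{\mathcal D}$ because $\mathcal D\subset\mathcal H$, and $c_{\mathcal D}\ge2/\pi$ by Lemma 1.

Let $r:=k/(1+k^2)$. The current $\overline I(1+re^{-2j\tau})/(1+re^{2j\tau})$ lies in $\mathcal D$. Expanding the denominator gives $I=(1-r^2)\overline I$ and $J=r\overline I$. Since $1-r^2\ge1/(1+k^2)$, (14) yields $M_{\mathcal D}(A,B)\ge(A+kB)/(1+k^2)$. By Lemma 3, $c_{\mathcal D}\ge1/(1+k^2)$. The strict inequality in part 1 holds because $k^2<k$ for $k<1$ and $2/\pi>1/2$.

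Part 2 follows from $m_k=1$ at $k=1$. For part 3, both branches of $c_{\mathcal H}$ decrease strictly and agree at $2-\sqrt3$. The second equals $1$ at $4/\pi-1>2-\sqrt3$. ∎

## Appendix C: Proof of Theorem 3

For $k<1$, the voltage $v_g$ never vanishes. Let $u:=jv_g/|v_g|$.

*Lemma 4:* For every unit complex number $\nu$, $\langle|\operatorname{Re}(\nu^*u)|\rangle=2/\pi$.

*Proof:* With $\zeta=e^{-2j\tau}$, we have $-u^2=\zeta(k+\zeta)/(1+k\zeta)$. This function of $\zeta$ is analytic on the closed unit disc and vanishes at $0$. Hence $\langle u^{2l}\rangle=0$ for every integer $l\ge1$, and by conjugation for every $l\le-1$. So $u^2$ is uniformly distributed on the unit circle; this is a case of Löwner's classical lemma. The quantity $|\operatorname{Re}(\nu^*u)|$ is a continuous function of $u^2$, so its mean equals that of $|\cos\theta|$. ∎

*Lemma 5:* Let $i\in\mathcal D$ satisfy (9). Let $h$ be real, Lipschitz and $2\pi$-periodic, with $\langle h\rangle=0$. Then

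$$\langle h\operatorname{Re}(v_g^*i)\rangle\le\Big(\frac{U\overline Iw}{2}+\frac{X\overline I^2}{4}\Big)\langle|h'|\rangle+\frac{R\overline I^2}{2}\langle|h|\rangle.$$

*Proof:* By (9), $\frac23(p-P)$ has a periodic primitive $E$ with $|E|\le U\overline Iw/2$. Put $y:=|i|^2-\overline I^2/2$, so that $|y|\le\overline I^2/2$. By (4), $\langle h\rangle=0$ and integration by parts,

$$\langle h\operatorname{Re}(v_g^*i)\rangle=-\langle h'E\rangle-R\langle hy\rangle+\tfrac X2\langle h'y\rangle.$$

Bounding the three terms proves the lemma. ∎

*Proof of (10):* Decompose the current along and across $v_g$:

$$i=\operatorname{Re}(v_g^*i)/v_g^*+qu,\qquad q\text{ real},\quad|q|\le\overline I.$$

Choose a unit $\nu$ with $|I|=\operatorname{Re}(\nu^*I)$, and put $h:=\operatorname{Re}(\nu/v_g)$. By Lemma 4,

$$|I|\le\tfrac2\pi\overline I+\langle h\operatorname{Re}(v_g^*i)\rangle.$$

The expansion $1/v_g=U^{-1}\sum_{l\ge1}(-k)^{l-1}e^{2jl\tau}$ gives $\langle h\rangle=0$ and $\langle h^2\rangle=1/(2U^2(1-k^2))$. Also, $1/v_g$ goes twice per cycle around a circle of radius $r:=1/(U(1-k^2))$. Hence $\langle|h'|\rangle=4r/\pi$ and $\langle|h|\rangle\le r/\sqrt2$. Lemma 5 now gives

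$$|I|\le\frac2\pi\overline I+r\Big[\frac{2U\overline Iw}{\pi}+\Big(\frac X\pi+\frac{R}{2\sqrt2}\Big)\overline I^2\Big].$$

Since $\pi^{-2}+\frac18<\frac14$, the coefficient of $\overline I^2$ inside the brackets is at most $Z/2$. Finally, $V\ge V_g-Z|I|$. ∎

*Proof of (11):* We first choose the direction of the current, and then adjust its magnitude to make $p$ exactly constant.

**Direction.** Let $\nu:=-e^{-j\phi}$. Let $u_\infty:=\pm u$, with the sign chosen at each instant so that $\operatorname{Re}(\nu^*u_\infty)\ge0$. By Lemma 4, the component of $\langle u_\infty\rangle$ is at most $2/\pi$ in every direction and equals $2/\pi$ in the direction $\nu$. Thus $\langle u_\infty\rangle=2\nu/\pi$.

The function $u_\infty$ has finitely many jumps per cycle. Replace each jump by a half-turn along the unit circle over an interval of length $1/l$. For large $l$, this gives Lipschitz $2\pi$-periodic functions $u_l$ with $|u_l|=1$ and $u_l\to u_\infty$ in $L^1$. Since $\operatorname{Re}(v_g^*u_\infty)=0$, the functions $f_l:=\operatorname{Re}(v_g^*u_l)$ tend to $0$ in $L^1$.

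**Magnitude.** Fix $0<\rho<\min\{\overline I,\pi V_g/(2Z)\}$. Let $Q(s)$ be the square root of the projection of $s$ onto $[\rho^2/4,\overline I^2]$. Then $Q\le\overline I$, and $Q$ has Lipschitz constant at most $1/\rho$. On continuous real $2\pi$-periodic functions, define

$$(\mathcal T_ls)(\tau):=\rho^2-\frac2X\int_0^\infty e^{-2R\sigma/X}\,Q\big(s(\tau-\sigma)\big)\,f_l(\tau-\sigma)\,d\sigma.$$

In the supremum norm, $\mathcal T_l$ has Lipschitz constant at most $\varepsilon_l/\rho$, where

$$\varepsilon_l:=\frac{2}{X(1-e^{-4\pi R/X})}\int_0^{2\pi}|f_l|\,d\tau\ \longrightarrow\ 0.$$

For large $l$, it is a contraction, and its fixed point satisfies $|s_l-\rho^2|\le\overline I\varepsilon_l$. For still larger $l$, the projection is inactive, so $Q(s_l)=\sqrt{s_l}\le\overline I$. Differentiating the fixed-point equation gives

$$\sqrt{s_l}\,f_l+Rs_l+\tfrac X2s_l'=R\rho^2.$$

By (4), the current $\sqrt{s_l}\,u_l\in\mathcal D$ has $p\equiv\frac32R\rho^2$. So $W=0$ and $\underline P\le P\le\overline P$. As $l\to\infty$, we have $I\to2\rho\nu/\pi$ and $V\to V_g-2Z\rho/\pi$. Letting $\rho$ increase to its upper limit proves (11). ∎

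## Appendix D: Proof of Theorem 4

For $\lambda\in[0,1]$, let $h_\lambda(\theta)$ be the projection of $\cos\theta$ onto $[-\lambda,\lambda]$. Put $\Lambda(\lambda):=\langle|e^{j\theta}-h_\lambda|\rangle$. Integrating over a quarter period shows that

$$G(w)=\min_{0\le\lambda\le1}\big[\Lambda(\lambda)+2\lambda w/\pi\big].$$

So $G$ is concave, nondecreasing and $(2/\pi)$-Lipschitz, and $G\le\Lambda(0)=1$. Since $\Lambda\ge\langle|\sin\theta|\rangle=\Lambda(1)$, we have $G(0)=2/\pi$. Since $\Lambda(\lambda)\ge1-\langle h_\lambda\cos\theta\rangle\ge1-2\lambda/\pi$, we have $G(1)=1$.

*Proof of (12):* Write $i=\overline Ie^{-2j\tau}(x_1+jx_2)$ with $x_1^2+x_2^2\le1$. Then

$$\operatorname{Re}(v_g^*i)=U\overline Ix_1+V_g\operatorname{Re}i. \tag{15}$$

Choose a unit $\nu$ with $|I|=\operatorname{Re}(\nu^*I)$, and put $\theta:=2\tau+\arg\nu$. For every $\lambda$,

$$|I|/\overline I=\langle x_1\cos\theta+x_2\sin\theta\rangle\le\Lambda(\lambda)+\langle h_\lambda x_1\rangle.$$

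As a function of $\tau$, $h_\lambda$ has mean zero, $\langle|h_\lambda'|\rangle=4\lambda/\pi$ and $\langle|h_\lambda|\rangle\le2/\pi$. By (15) and Lemma 5,

$$\langle h_\lambda x_1\rangle\le\frac{2\lambda w}{\pi}+\frac{(R+X)\overline I+2V_g}{\pi U}\le\frac{2\lambda w}{\pi}+\delta.$$

Minimizing over $\lambda$ gives $|I|\le(G(w)+\delta)\overline I$, which implies (12). ∎

*Proof of (13):* Let $\nu:=-e^{-j\phi}$ and $\theta:=2\tau+\arg\nu$.

**Waveform.** For $\lambda\in[0,1)$, put

$$x=x_1+jx_2:=\frac{e^{j\theta}-h_\lambda}{|e^{j\theta}-h_\lambda|}.$$

The denominator is at least $1-\lambda$, so $x$ is Lipschitz. It satisfies $x(\theta+\pi)=-x(\theta)$ and $x(-\theta)=x(\theta)^*$. The real part $x_1$ vanishes where $|\cos\theta|\le\lambda$ and has the sign of $\cos\theta$ elsewhere.

Let $\Omega(\lambda):=\int_0^{\pi/2}x_1\,d\theta$. Then the swing of $\int x_1\,d\tau$ is $\Omega$, and $\langle h_\lambda x_1\rangle=2\lambda\Omega/\pi$. The number $g:=\langle e^{-j\theta}x\rangle$ is real, at most $1$, and satisfies

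$$g=\Lambda(\lambda)+2\lambda\Omega/\pi\ge G(\Omega).$$

The function $\Omega$ is continuous, with $\Omega(0)=1$ and $\Omega(\lambda)\le\arccos\lambda$. We can therefore choose $\lambda<1$ with $\Omega=\min\{1,w-2\delta\}$. Then $g\ge G(w)-4\delta/\pi$.

**Average Power.** Let $\kappa:=\min\{1-\delta,\ V_g/(gZ\overline I)\}$. For $\eta\in[-\delta,\delta]$, the current

$$i:=\overline Ie^{-2j\tau}(\kappa x+\eta)$$

lies in $\mathcal D$ and has $I=\kappa g\overline I\nu$ and $J=\eta\overline I$. By (5), $|\frac23P-U\overline I\eta|\le V_g\overline I+R\overline I^2\le U\overline I\delta$. So $P\le0$ at $\eta=-\delta$ and $P\ge0$ at $\eta=\delta$. Choose $\eta$ with $P=0$.

**Energy Swing.** By (4) and (15),

$$\tfrac23(p-P)=U\overline I\kappa x_1+V_g\operatorname{Re}(i-I)+R\big(|i|^2-\langle|i|^2\rangle\big)+\tfrac X2(|i|^2)'.$$

Each term has mean zero and period $\pi$. The primitive of such a function $f$ has swing at most $\frac\pi2\langle|f|\rangle$. The standard deviations of $\operatorname{Re}i$ and $|i|^2$ are at most $\overline I$ and $\overline I^2/2$. Using these bounds for the middle two terms gives

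$$\tfrac23\omega W\le U\overline I\Omega+\tfrac\pi2V_g\overline I+\tfrac\pi4R\overline I^2+\tfrac12X\overline I^2\le U\overline I(\Omega+2\delta)\le U\overline Iw.$$

So (9) holds.

**Voltage.** By (3), $V=(V_g-(1-\delta)gZ\overline I)^+$. Finally, $(1-\delta)g\ge g-\delta\ge G(w)-3\delta$. ∎
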